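# A SHORT PROOF OF THE MINIMAX RATES FOR ONLINE ROBUST AVERAGE-REWARD REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the minimax theorem of Anonymous (2026) for robust average-reward learning from one trajectory under $f$-divergence ambiguity. The theorem separates four rates of policy regret: $\widetilde\Theta(\sqrt T)$, $\widetilde\Theta(T^{2/3})$, linear, and zero. One learner and one analysis give both sublinear upper bounds. An optimistic policy loses at most twice the largest bonus the adversary can reach, and a short block of play samples the corresponding row with probability bounded below. One MDP with three states and two actions gives every lower bound. The argument needs no Bellman completion, readiness certificate, recession operator, or occupation measure.

## 1 INTRODUCTION

In a robust MDP, a policy is judged under the least favorable kernel near a nominal kernel $P$ (Iyengar, 2005; Nilim & El Ghaoui, 2005). Here the admissible kernels are

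$$\mathcal U^P:=\{Q: D_f(Q_{s,a}\|P_{s,a})\le\delta\ \text{ for all } s,a\}.$$

An online learner sees only a trajectory of $P$. It must therefore learn the rows that matter under $Q$ while moving under $P$.

The main theorem of Anonymous (2026, Theorem 5) determines the price of this mismatch. We call that paper *the source*. Its proof uses two algorithms and seven lower-bound constructions. The square-root algorithm recovers the support of $P$, certifies Bellman solvability throughout a confidence set, and completes each greedy policy to a unichain one. Its analysis then compares stationary distributions and solves Poisson equations over doubling episodes.

We prove all four parts of that theorem, restated as Theorem 2, for the same generators and families. The simplifications are:

- **An inequality replaces the estimated Bellman equation.** The learner optimizes an empirical Bellman inequality over a cube. Only the true model needs a bias vector, so nothing has to be certified.
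- **Reachability replaces recurrence.** We charge each block of play to one reachable row. This removes the completion, the stationary distributions, and the doubling schedule, and it covers both exponents.
- **One instance replaces seven.** One row selects the structural regime and another selects the exponent. A single loss inequality holds for all choices.

## 2 Related Work

Latham & Moharrami (2026) obtain square-root policy regret for small KL balls under full support, and sublinear regret under a Doeblin condition. With a simulator, Lu et al. (2026) bound sample complexity through the true bias span and the smallest transition probability. For finite horizons, He et al. (2025) compare adversarial and nominal visitation probabilities. We know of no proof of the full minimax theorem besides the one in the source.

Our tools have precedents. Span-constrained optimism goes back to Bartlett & Tewari (2009). Qian et al. (2018) and Wei et al. (2021) prove optimism by testing the true bias in an empirical problem, and our planner is a robust relative of the latter's FOPO. Křetínský et al. (2018) explore in episodes as long as the number of states. Vanishing discount is classical; see Wang & Si (2025) for the robust case. The tradeoff behind the exponent $2/3$ is familiar from partial monitoring and feedback graphs (Bartók et al., 2011; Alon et al., 2015).

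We also reuse ideas from the source and prove each one here. They are the deletion cost, the elementary graph facts, convexity in the nominal row, and the observation that only nominally reachable rows matter without creation. Our hard instance merges its revealing-action example with its auxiliary-state constructions. The short arguments for parts (iii) and (iv) are essentially the same as there.

## 3 Preliminaries

There are $S$ states, $A$ actions, and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. A stationary randomized policy $\pi$ and a kernel $Q$ define a Markov chain $Q_\pi$, whose average reward from $s$ is $g^\pi_Q(s)$. Put

$$g^\pi_{\rm rob}(s):=\inf_{Q\in\mathcal U^P}g^\pi_Q(s),\qquad g^*_{\rm rob}(s):=\sup_\pi g^\pi_{\rm rob}(s).$$

In round $t$, a learner announces a stationary policy $\pi_t$, measurably in $r$, the history, and a private seed. It plays $A_t\sim\pi_t(\cdot\mid S_t)$ and observes $S_{t+1}\sim P_{S_t,A_t}$. When $g^*_{\rm rob}$ is a constant $g$, its regret is

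$$\mathrm{Reg}(T):=\sum_{t<T}\big[g-g^{\pi_t}_{\rm rob}(S_t)\big].\tag{1}$$

Each summand lies in $[0,1]$.

Fix $0<\delta<\infty$ and a lower semicontinuous convex $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ that is finite on $(0,\infty)$ and has $f(1)=0$. With $f'(\infty):=\lim_{x\to\infty}f(x)/x$ and $0\cdot\infty=0$, define

$$D_f(p\|q):=\sum_{q_i>0}q_if(p_i/q_i)+f'(\infty)\sum_{q_i=0}p_i .$$

We use the standard facts that $D_f$ is nonnegative, jointly convex, and lower semicontinuous, and that merging states does not increase it (Csiszár, 1967; Liese & Vajda, 2006). Set

$$\mathcal U^q:=\{p:D_f(p\|q)\le\delta\},\qquad \sigma(q,u):=\min_{p\in\mathcal U^q}p^\top u .$$

The map $\sigma(q,\cdot)$ is $1$-Lipschitz in the supremum norm. Write $f\in\mathcal F_{\rm ne}$ (*no creation*) if $f'(\infty)=\infty$. In that case every $p\in\mathcal U^q$ is supported within the support of $q$. Write $f\in\mathcal F_{\rm nc}$ (*no deletion*) if $f(0)=\infty$.

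A finite chain almost surely hits any set that meets all its recurrent classes. If $Q_\pi$ cannot leave a set $X$ and hits it almost surely from $s_0$, then telescoping gives, for any vector $u$,

$$\sum_a\pi(a\mid s)\big[r(s,a)+Q_{s,a}^\top u\big]-u(s)\ge c\ \text{ for all } s\in X\quad\Longrightarrow\quad g^\pi_Q(s_0)\ge c.\tag{2}$$

The same holds with both inequalities reversed.

## 4 Three regimes and one bias vector

The deletion cost is $\theta_f(x):=D_f\big((0,1)\|(x,1-x)\big)$, so $\theta_f(1)=f(0)+f'(\infty)$. It is convex, lower semicontinuous, nonnegative, and zero at $0$. Hence it is nondecreasing, and $\{\theta_f\le\delta\}$ is an interval $[0,q_\star]$. We have $q_\star<1$ exactly when $\delta<\theta_f(1)$, and $q_\star=0$ exactly when $f\in\mathcal F_{\rm nc}$.

**Lemma 1.** *Let $q,q'$ be distributions.*

*(i) For $X\subsetneq\mathcal S$, some $p\in\mathcal U^q$ has $p(X)=0$ if and only if $q(X)\le q_\star$.*

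*(ii) If $q'\ge\lambda q$ entrywise with $\lambda\in[0,1]$, then $\sigma(q',u)\le\lambda\sigma(q,u)+(q'-\lambda q)^\top u$.*

A graph assigns a set of successors to each pair $(s,a)$. A nonempty set $X$ is *closed* if, at each $s\in X$, every action has all its successors in $X$. It is *closable* if, at each $s\in X$, some action does. The graph is *weakly communicating* if no successor set is empty and every closed set meets every closable set. By default these terms refer to the support graph of $P$.

Replacing "all successors in $X$" by $P(X^c\mid s,a)\le q_\star$ defines *$\delta$-closed* and *$\delta$-closable* sets. The *core* is the graph of edges with probability above $q_\star$. The source's three radii are as follows, with $\max\varnothing=0$ and $\min\varnothing=\infty$.

- $\delta_f^*(P)$ is the maximum of $\min_{e\in H}\theta_f(P(e))$ over weakly communicating subgraphs $H$ of the support graph.
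- $\delta_f^\dagger(P)$ is the least radius at which a $\delta$-closed set misses a $\delta$-closable set.
- $\delta_f^{\rm bell}(P)$ is, for $f\in\mathcal F_{\rm ne}$, the least radius at which a $\delta$-closed set misses a closable set. Otherwise it is $\infty$.

Adding edges creates no closed or closable sets, so $\delta<\delta^*_f$ says exactly that the core is weakly communicating. A $\delta$-closed or $\delta$-closable set is respectively closed or closable in the core, and a closable set is $\delta$-closable. Thus $\delta_f^*\le\delta_f^\dagger\le\delta_f^{\rm bell}$. The three regimes are

$$\delta<\delta_f^*\quad({\rm core}),\qquad \delta_f^*\le\delta<\delta_f^\dagger\quad({\rm all}),\qquad \delta_f^\dagger\le\delta<\delta_f^{\rm bell}\quad({\rm bell}).$$

Let $R=C(P)$ be the set of states that are recurrent under $P$ for some deterministic policy.

**Lemma 2.** *Let $P$ be weakly communicating.*

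*(i) $R$ is closed, and its states are reachable from one another.*

*(ii) Suppose $f\in\mathcal F_{\rm ne}$ and $\delta<\delta_f^{\rm bell}(P)$. If $J$ is closable and $\pi$ is uniform outside $J$, then $Q_\pi$ hits $J$ almost surely, from every state and for every $Q\in\mathcal U^P$.*

Three parameters enter the upper bound:

- $p_{\min}$ is the smallest positive transition probability from a state of $R$.
- $D_0-1$ is the largest expected time at which the uniform policy first plays a given pair in $R\times\mathcal A$, over all pairs and initial states.
- $\mathrm{sp}(v_{P,\gamma})$ is the span $\max v-\min v$ of the solution of $v(s)=\max_a\{r(s,a)+\gamma\sigma(P_{s,a},v)\}$ on $R$, where $0<\gamma<1$. By contraction, this solution is unique and $0\le v\le1/(1-\gamma)$.

For $B\ge1$, call $(P,r)$ *$B$-regular* if $P$ is weakly communicating, $\delta<\delta_f^{\rm bell}(P)$, either $f\in\mathcal F_{\rm ne}$ or $R=\mathcal S$, and

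$$p_{\min}\ge1/B,\qquad D_0\le B,\qquad \sup_\gamma\mathrm{sp}(v_{P,\gamma})\le B.$$

In a regular instance, no kernel in $\mathcal U^P$ leaves $R$.

**Lemma 3.** *If $(P,r)$ is $B$-regular, then $g^*_{\rm rob}$ is a constant $g$, and some $h\in[0,B]^{\mathcal S}$ satisfies*

$$g+h(s)=\max_a\{r(s,a)+\sigma(P_{s,a},h)\}\qquad\text{for all }s\in R.$$

Appendix B proves the three lemmas.

## 5 Online learning in fixed blocks

The learner has a block length $L$ and an exploration probability $\rho$. The analysis also uses a sampling probability $\kappa$:

$$(L,\rho,\kappa):=\begin{cases}(S,\ 0,\ B^{-S}),&f\in\mathcal F_{\rm ne},\\ (\lceil2B\rceil,\ T^{-1/3},\ T^{-1/3}/2),&f\notin\mathcal F_{\rm ne}.\end{cases}$$

**Algorithm 1.** Announce the uniform policy for $m=\lceil\sqrt T\rceil$ rounds and discard the data. Split the remaining rounds into blocks of length $L$. At the start of block $k$:

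1. From the earlier blocks, form the counts $N_k(s,a)$ and the empirical kernel $\widehat P^k$, with a self-loop in each unsampled row. Set
$$b_k(s,a):=2B^2\sqrt{\frac{\log T}{N_k(s,a)+1}}.$$
2. Choose $u_k\in[0,B]^{\mathcal S}$ to maximize
$$\min_s\max_a\big\{r(s,a)+b_k(s,a)+\sigma(\widehat P^k_{s,a},u)-u(s)\big\}.\tag{3}$$
Let $a_k(s)$ attain the inner maximum at $u_k$.
3. With probability $\rho$, announce the uniform policy for the whole block. Otherwise announce $a_k$.

The objective is continuous in $(r,u)$, so a maximizer exists and lexicographic tie-breaking makes the learner measurable.

**Theorem 1.** *For every $B$-regular instance, every initial state, and every $T\ge3$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le(B+2)\sqrt T+2S^2A+\rho T+6B^2\sqrt{LSAT/\kappa}\,\log T.\tag{4}$$

*This is $O(\sqrt T\log T)$ for $f\in\mathcal F_{\rm ne}$ and $O(T^{2/3}\log T)$ otherwise, with constants depending only on $B,S,A$.*

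The exponents differ only through $\kappa$. Without creation, the greedy policy itself can reach every row that affects its robust value. With creation, some relevant rows may be reached only in exploration blocks, and the bound balances $\rho T$ against $\sqrt{T/\rho}$. Appendix C gives the proof.

## 6 Minimax rates

For a regime $\xi$, the source's family $\mathfrak P_f^\xi(B;r)$ consists of the weakly communicating kernels in that regime such that:

- $D_0,H_{\rm loc}\le B$ and $p_{\min},\Delta_\theta\ge1/B$;
- $\Delta_{\rm bell}\ge1/B$ if $\xi\ne{\rm core}$;
- $D_{\rm cmp}\le B$ if $f\in\mathcal F_{\rm ne}$, and $C(P)=\mathcal S$ otherwise.

Appendix A defines the four new parameters. Since $H_{\rm loc}\ge\sup_\gamma\mathrm{sp}(v_{P,\gamma})$, every member is $B$-regular. Let $\mathfrak R_f^\xi(T;B)$ be the infimum over learners of the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over rewards $r$, initial states, and $P\in\mathfrak P_f^\xi(B;r)$.

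Put $\Xi_f=\{{\rm core}\}$ for $f\in\mathcal F_{\rm nc}$ and $\Xi_f=\{{\rm core},{\rm all},{\rm bell}\}$ otherwise. Put $\alpha_f=1/2$ for $f\in\mathcal F_{\rm ne}$ and $\alpha_f=2/3$ otherwise.

**Theorem 2** (Anonymous, 2026, Theorem 5, with explicit dimensions and horizons)**.**

*(i) Let $\delta<\theta_f(1)$, $\xi\in\Xi_f$, $S=3$, and $A=2$. There are $B_0,c_0>0$, depending only on $f$ and $\delta$, such that for all $B\ge B_0$ and $T\ge3$,*
$$c_0T^{\alpha_f}\le\mathfrak R_f^\xi(T;B)\le O_B(T^{\alpha_f}\log T).$$
*The upper bound holds for all $S$ and $A$, with a constant that also depends on them.*

*(ii) Let $f\notin\mathcal F_{\rm ne}$ and $\delta<\theta_f(1)$. There are two weakly communicating kernels with $C(P)\ne\mathcal S$, sharing a reward and an initial state, over which the minimax expected regret lies in $[c_0T,T]$ for all $T$.*

*(iii) Let $\delta\ge\theta_f(1)$. For every $P$, choosing an action in $\arg\max_ar(s,a)$ at each state has zero regret, so every nonempty class of kernels has minimax regret zero. This case requires $f\notin\mathcal F_{\rm ne}\cup\mathcal F_{\rm nc}$.*

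*(iv) Let $f\in\mathcal F_{\rm ne}$ and $\delta\ge\delta_f^{\rm bell}(P)$. For some reward, $g^*_{\rm rob}$ is not constant, so (1) is undefined.*

For the lower bounds, assume $q_\star<1$. Fix $\nu>0$ with $4\nu\le1-q_\star$, and also $2\nu\le q_\star$ if $q_\star>0$. Let $\mu:=\min\{q_\star,1/2\}$ and $0<\varepsilon\le\nu$.

The states are $0,1,2$, the actions are $+$ and $-$, and play starts at $0$. The only nonzero reward is $r(0,+)=1$. For $i\in\{+,-\}$, the kernel $P^i$ has the following rows.

| Pair | Distribution of the next state |
|---|---|
| $(0,+)$ | $(0,1,0)$ if $f\in\mathcal F_{\rm ne}$; $(1,0,0)$ otherwise |
| $(0,-)$ | $(0,\ 1-\nu,\ \nu)$ |
| $(1,i)$ | $(1-\nu,\ \nu,\ 0)$ |
| $(1,-i)$ | $(1-\nu-\varepsilon,\ \nu+\varepsilon,\ 0)$ |
| $(2,+)$ | $(1,0,0)$ |
| $(2,-)$ | $(1,0,0)$ for core; $(\mu,\mu,1-2\mu)$ for all; $(\nu,0,1-\nu)$ for bell |

For $f\notin\mathcal F_{\rm ne}$, the *hidden variant* is the core instance with row $(0,-)$ changed to $(1,0,0)$.

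**Lemma 4.** *There is $B_0=B_0(f,\delta)$ such that, for every $\xi\in\Xi_f$, every $\varepsilon\in(0,\nu]$, and every $B\ge B_0$, the tabulated kernels for $\xi$ lie in $\mathfrak P_f^\xi(B;r)$.*

**Lemma 5.** *There is $c=c(f,\delta)>0$ such that, in every version of $P^i$ including the hidden one, $g^*_{\rm rob}$ is a constant $g$ and*

$$g-g^\pi_{\rm rob}(s)\ge c\,\big[\pi(-\mid0)+\varepsilon\,\pi(-i\mid1)\big]\qquad\text{for all }\pi,s.$$

Thus the learner must identify $i$, and only visits to state $1$ reveal it. These visits are free without creation, costly with creation, and impossible in the hidden variant. Appendix D proves both lemmas and Theorem 2.

The constant in Theorem 1 is exponential in $S$ when $f\in\mathcal F_{\rm ne}$. Theorem 2 permits this, but the source's Corollary 2 also gives the polynomial bound $\widetilde O(B^3S\sqrt{AT}+B^4S^2A)$. A small change to Algorithm 1 improves that bound. The proof is in Appendix E and is not needed for Theorem 2.

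**Proposition 1.** *For $f\in\mathcal F_{\rm ne}$, all $S,A,\xi$, and $T\ge3$,*

$$\mathfrak R_f^\xi(T;B)\le(B+2)\sqrt T+2S^2A+19B^{5/2}\sqrt{SAT}\log T.$$

## 7 Conclusion and limitations

Both sides of the minimax theorem come down to the cost of sampling a row that the adversary can reach. The upper bound requires no control of $\Delta_\theta$, $\Delta_{\rm bell}$, $D_{\rm cmp}$, or the kernels near $P$.

Algorithm 1 takes $B$ as input, as the minimax risk allows. Running it with $\log T$ in place of $B$ removes this input for $T\ge e^B$ and costs only logarithmic factors. We make no claim that (3) can be solved efficiently. We do not reprove the source's separate structural theorems, its instance-dependent and certification bounds, or its $\sqrt{SAT}$ lower bound. None of them is used here.

## AI USE STATEMENT

An AI model produced this text and its proofs. They have not been formally verified.

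## A Remaining parameters of the families

These definitions come from the source. They concern the restriction of $P$ to $R$.

- $\Delta_\theta$ is the minimum of $\theta_f(P(e))-\delta$ over core edges $e$.
- $\Delta_{\rm bell}:=\min\{1,p_{\min},m_{\rm bell}\}$. For $f\in\mathcal F_{\rm ne}$, $m_{\rm bell}$ is the minimum of $\max_{s\in I,a}P(I^c\mid s,a)-q_\star$ over nonempty sets $I$ that miss some closable set. Otherwise $m_{\rm bell}=\infty$.
- $H_{\rm loc}$ is the supremum of $\mathrm{sp}(v_{P',\gamma})$ over $\gamma\in(0,1)$ and kernels $P'$ on $R$ within rowwise $\ell_1$ distance $\frac12\min\{1,\epsilon_{\rm wc},p_{\min}\}$ of $P$. For $f\in\mathcal F_{\rm ne}$, only kernels without new edges are included. Here $\epsilon_{\rm wc}$ is the largest distance over which $\delta<\delta_f^{\rm bell}$ persists. We use only that this ball contains $P$ and has radius at most $p_{\min}/2$.
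- A *comparison policy* is a deterministic policy on $R$ with a single recurrent class under $P$, which contains its recurrent classes under every $Q\in\mathcal U^P$. $D_{\rm cmp}$ is the largest expected time under $P$ to hit a given state of that class, over all comparison policies and initial states in $R$.

## B Ambiguity rows and the bias vector

**Proof of Lemma 1.** (i) If $p(X)=0$, merging $X$ and $X^c$ into two points gives $D_f(p\|q)\ge\theta_f(q(X))$. Equality holds for $p=q(\cdot\mid X^c)$ when $q(X)<1$, and for any $p$ on $X^c$ when $q(X)=1$.

(ii) Write $q'=\lambda q+(1-\lambda)w$ with $w$ a distribution, and let $p$ attain $\sigma(q,u)$. By joint convexity, $\lambda p+(1-\lambda)w\in\mathcal U^{q'}$. Its inner product with $u$ is the stated bound. ∎

**Proof of Lemma 2.** (i) Let $C$ be a minimal closed set. The states reachable from any given state form a closed set, so the states of $C$ reach one another. Each $s\in C$ is therefore recurrent under a policy that follows shortest paths to $s$. Conversely, a recurrent class of any policy is closable, so it meets $C$ and hence lies in $C$. Thus $R=C$.

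(ii) A recurrent class of $Q_\pi$ that misses $J$ uses every action at each of its states. It is then $\delta$-closed by Lemma 1(i), which contradicts $\delta<\delta_f^{\rm bell}(P)$. ∎

**Proof of Lemma 3.** Put $h_\gamma:=v_{P,\gamma}-\min v_{P,\gamma}\in[0,B]^R$ and $g_\gamma:=(1-\gamma)\min v_{P,\gamma}\in[0,1]$. On $R$,

$$g_\gamma+h_\gamma(s)=\max_a\{r(s,a)+\gamma\sigma(P_{s,a},h_\gamma)\}.$$

A subsequential limit $(g,h)$ as $\gamma\uparrow1$ solves the stated equation. Extend $h$ by zero outside $R$.

Let $Q$ use rows attaining $\sigma(P_{s,a},h)$ on $R$ and nominal rows elsewhere. For any $\pi$, a recurrent class of $Q_\pi$ outside $R$ would be a closable set that misses the closed set $R$. So $Q_\pi$ hits $R$ almost surely, and (2) gives $g_Q^\pi\le g$ everywhere.

Now let $\pi$ take maximizing actions on $R$ and be uniform elsewhere. Under every $Q\in\mathcal U^P$ it hits $R$ almost surely, by Lemma 2(ii) or because $R=\mathcal S$. Then (2) gives $g^\pi_Q\ge g$ everywhere. Hence $g^*_{\rm rob}\equiv g$. ∎

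## C The upper bound

**Proof of Theorem 1.** For the analysis, let the last block run to its end even if it passes round $T$.

*Step 1: confidence.* Call block $k$ *good* if $S_m\in R$ and every row with $n=N_k(s,a)\ge1$ satisfies $\|\widehat P^k_{s,a}-P_{s,a}\|_\infty\le\sqrt{\log T/n}$. This is determined when the block starts.

Markov's inequality gives $\mathbb P(S_m\notin R)\le B/m$. The successors observed from each pair can be drawn in advance as an i.i.d. sequence. By Hoeffding's inequality, a given entry fails at a given $n\le T$ with probability at most $2/T^2$. Therefore all blocks are good outside an event of probability $B/m+2S^2A/T$. That event, the first $m$ rounds, and the exploration blocks together cost at most the first three terms of (4).

In a good block, we claim that

$$|\sigma(\widehat P^k_{s,a},u)-\sigma(P_{s,a},u)|\le b_k(s,a)\qquad(s\in R,\ a\in\mathcal A,\ u\in[0,B]^{\mathcal S}).\tag{5}$$

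Put $\eta:=b_k(s,a)/B$. The claim is trivial if $\eta\ge1$. Otherwise the row has been sampled, and each entry has error at most $\eta/B\le\eta p_{\min}$. Transitions of probability zero are never observed, so

$$(1-\eta)P_{s,a}\le\widehat P^k_{s,a}\le(1+\eta)P_{s,a}.\tag{6}$$

Each of the two rows thus dominates $1-\eta$ times the other. Lemma 1(ii) bounds the difference in (5) by $\eta B$, as claimed.

*Step 2: optimism.* In a good block, the objective (3) is at least $g$ at the vector $h$ of Lemma 3. For $s\in R$ this follows from (5). A state outside $R$ has no samples, so its bonus is at least $B+1$ and its term is at least $1$.

The objective at $u_k$ is therefore at least $g$ too. Applying (5) again gives

$$r(s,a_k(s))+\sigma(P_{s,a_k(s)},u_k)-u_k(s)\ge g-2b_k(s,a_k(s))\qquad(s\in R).\tag{7}$$

*Step 3: the worst reachable row.* In a good block, define $W_k\subseteq R$ as follows. For $f\in\mathcal F_{\rm ne}$, it is the set of states reachable from the block's first state under $P$ and $a_k$. Otherwise it is $\mathcal S$. Put

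$$\beta_k:=\max_{s\in W_k}b_k(s,a_k(s)).$$

This number is determined when the block starts, and it has two properties.

**(P1)** Unless the block explores, each of its rounds has regret at most $2\beta_k$.

Indeed, under $a_k$ no kernel in $\mathcal U^P$ leaves $W_k$. So the trajectory stays in $W_k$, where (7) and (2) give $g^{a_k}_{\rm rob}\ge g-2\beta_k$.

**(P2)** Given the past, the block plays a pair with $b_k\ge\beta_k$ with probability at least $\kappa$.

For $f\in\mathcal F_{\rm ne}$, a path of at most $S-1$ edges leads under $a_k$ to the maximizing state, and each edge has probability at least $1/B$. Otherwise the block explores with probability $\rho$. It then plays the maximizing pair with probability at least $1/2$, by $D_0\le B$ and Markov's inequality.

*Step 4: summation.* Set $\beta_k=0$ in blocks that are not good. Let $V_k$ be the set of pairs played in block $k$. The count of a pair increases after every block that plays it, so (P2) gives

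$$\kappa\,\mathbb E\sum_k\beta_k^2\le\mathbb E\sum_k\sum_{(s,a)\in V_k}b_k(s,a)^2\le SA\sum_{n=0}^{T-1}\frac{4B^4\log T}{n+1}\le8B^4SA\log^2T.$$

Let $L_k\le L$ count the rounds of block $k$ before time $T$. Then $\sum_kL_k^2\le LT$. By (P1) and Cauchy–Schwarz, the expected regret not counted in Step 1 is at most

$$2\,\mathbb E\sum_kL_k\beta_k\le2\sqrt{LT}\,\Big(\mathbb E\sum_k\beta_k^2\Big)^{1/2}\le6B^2\sqrt{LSAT/\kappa}\,\log T.\qquad∎$$

## D The lower bounds and the minimax theorem

On a two-point space, define $y(q):=\sigma\big((q,1-q),(1,0)\big)$. Lemma 1(i), and Lemma 1(ii) with $\lambda=q'/q$, give

$$y(q)>0\ \text{ for }q>q_\star,\qquad y(q')\le\frac{q'}{q}\,y(q)\ \text{ for }0\le q'<q\le1.\tag{8}$$

In particular, $y$ is nondecreasing. Suppose a nominal row on $\{0,1,2\}$ gives mass $q$ to state $0$. Merging states $1$ and $2$ shows that every feasible row gives state $0$ mass at least $y(q)$. If the nominal row is $(q,1-q,0)$, then the *extremal row* $(y(q),1-y(q),0)$ is feasible.

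### D.1 Membership in the families

**Proof of Lemma 4.** Every row at states $1$ and $2$ has an edge to $0$, and $(0,-)$ has edges to both states. So $P^i$ is weakly communicating, $R=\mathcal S$, and every closable set contains $0$. Action $+$ leaves any set that omits $0$ with probability at least $1-2\nu\ge q_\star+2\nu$. Hence $\delta<\delta_f^{\rm bell}$ and $m_{\rm bell}\ge2\nu$.

We next check the regimes. In the last two, $q_\star>0$, so $\nu\le q_\star$ and $\{0,1\}$ is $\delta$-closed.

- *Core.* Every row has a core edge, and every row at $1$ or $2$ has a core edge to $0$. All closed or closable sets of the core thus contain $0$, so $\delta<\delta_f^*$.
- *All.* Since $\mu\le q_\star$, the set $\{2\}$ is closable in the core, where $\{0,1\}$ is closed. So $\delta\ge\delta_f^*$. A $\delta$-closable set that omits $0$ cannot contain $1$, and it cannot be $\{2\}$ because $2\mu>q_\star$. So $\delta<\delta_f^\dagger$.
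- *Bell.* The set $\{2\}$ is $\delta$-closable, so $\delta\ge\delta_f^\dagger$.

It remains to bound the parameters uniformly in $\varepsilon$. The value $p_{\min}\le\nu$ does not depend on $\varepsilon$. If $q_\star=0$, then $\Delta_\theta=\infty$. Otherwise every core probability that depends on $\varepsilon$ is at least $1-2\nu>q_\star$, so monotonicity of $\theta_f$ bounds $\Delta_\theta$ below.

Each target in the definitions of $D_0$ and $D_{\rm cmp}$ is hit within three rounds, from any state, with probability at least $(p_{\min}/2)^3$. Both parameters are thus at most $3(2/p_{\min})^3$. For $f\in\mathcal F_{\rm ne}$ a comparison policy exists: always play $+$.

Finally, let $P'$ lie in the ball defining $H_{\rm loc}$ and let $v=v_{P',\gamma}$. For $s\in\{1,2\}$ we have $P'(0\mid s,+)\ge1-3\nu>q_\star$. These states earn no reward, so $v(s)\le\gamma\max v\le\gamma/(1-\gamma)$. Hence $v$ attains its maximum at $0$ and its minimum at some $s\in\{1,2\}$. Action $+$ at that state gives

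$$v(s)\ge\gamma\big[v(s)+y(1-3\nu)\,\mathrm{sp}(v)\big].$$

Since $(1-\gamma)v(s)\le\gamma$, we conclude that $H_{\rm loc}\le1/y(1-3\nu)$. ∎

### D.2 The loss inequality

**Proof of Lemma 5.** Let $x:=1-y(P^i(0\mid0,+))$ be the largest feasible probability of leaving $0$ under action $+$. For $f\in\mathcal F_{\rm ne}$ we have $x=1$. Otherwise $x>0$, because

$$D_f\big((1-z,z)\|(1,0)\big)=f(1-z)+zf'(\infty)\to0\qquad(z\downarrow0).$$

Put $y_+:=y(1-\nu)>0$ and $M:=1+x/y_+$. Neither depends on $\varepsilon$.

Consider the policy that plays $i$ at state $1$ and $+$ elsewhere. Under any $Q\in\mathcal U^{P^i}$, it leaves $0$ with probability at most $x$ and returns from either other state with probability at least $y_+$. Its mean return time to $0$ is at most $M$, so $g^*_{\rm rob}\ge1/M$ everywhere.

Now take any $\pi$, and write $z_0=\pi(-\mid0)$ and $z_1=\pi(-i\mid1)$. Let $Q$ use extremal rows at $(0,+)$ and $(1,\pm)$, and nominal rows elsewhere. State $0$ is reachable from every state of $Q_\pi$. By (8), $y(1-\nu-\varepsilon)\le(1-\varepsilon)y_+$, so the chain leaves state $1$ with probability at most $(1-\varepsilon z_1)y_+$.

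An excursion from $0$ earns mean reward $1-z_0$, and its first step goes to $1$ with probability at least $(1-z_0)x$. The gain is the mean reward of an excursion divided by its mean length. Thus, for every $s$,

$$g_Q^\pi(s)\le\frac{1-z_0}{1+\dfrac{(1-z_0)x}{(1-\varepsilon z_1)y_+}}\le\frac1{M+d},\qquad d:=x(z_0+\varepsilon z_1).$$

The second inequality is trivial if $z_0=1$. Otherwise it follows on dividing through by $1-z_0$ and using $1/(1-z)\ge1+z$ and $x,y_+\le1$.

Hence $g^*_{\rm rob}\equiv1/M$. Since $d\le2\le2M$, the loss of $\pi$ is at least $d/(M(M+d))\ge d/(3M^2)$. Take $c=x/(3M^2)$. ∎

### D.3 Proof of Theorem 2

The upper bound in (i) is Theorem 1. The upper bound in (ii) holds because each round costs at most $1$.

*Lower bounds in (i) and (ii).* Fix a learner and a number $N\ge1$, and take $\varepsilon=\nu/\sqrt N$. Let $\mathcal R$ be the larger of its expected regrets under $P^+$ and $P^-$. Define

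$$n:=\mathbb E_+\#\{t<T:S_t=1\},\qquad Z:=\frac1T\sum_{t<T}\pi_t(-\mid1)\in[0,1].$$

The models differ only at state $1$, in Bernoulli parameters that lie in $[\nu,1/2]$ and are $\varepsilon$ apart. We have $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$. By the chain rule, the two laws of the seed and history therefore have relative entropy $\mathrm{KL}\le2n\varepsilon^2/\nu$. Lemma 5 and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, give

$$2\mathcal R\ge c\varepsilon T\,(\mathbb E_+Z+1-\mathbb E_-Z)\ge c\varepsilon T\big(1-\sqrt{\nu n/N}\big).$$

Since $\nu\le1/4$,

$$n\le N\quad\Longrightarrow\quad\mathcal R\ge\frac{c\nu T}{4\sqrt N}.\tag{9}$$

Put $c_0=c\nu/4$. Three choices of $N$ give the three rates.

- *No creation.* Take $N=T$. Then $n\le N$, so $\mathcal R\ge c_0\sqrt T$.
- *Creation.* Take $N=T^{2/3}$. If $n\le N$, then (9) gives $\mathcal R\ge c_0T^{2/3}$. Suppose $n>N$. Each visit to $1$ is followed by a return to $0$ with probability at least $1/2$. Each return is preceded by its own departure from $0$, which requires action $-$. So Lemma 5 gives $\mathcal R\ge c\,\mathbb E_+\sum_{t<T}\pi_t(-\mid0)\ge cn/2\ge c_0T^{2/3}$.
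- *Hidden variant.* Take $N=1$, so the two kernels do not depend on $T$. The trajectory never leaves $0$, so $n=0$ and $\mathcal R\ge c_0T$.

With Lemma 4, the first two cases prove (i). In the third case $\{0\}$ is closed and every closable set contains $0$. Both kernels are thus weakly communicating with $C(P)=\{0\}$, which proves (ii).

*Part (iii).* The divergence between two point masses is $0$ or $\theta_f(1)$. By joint convexity, $D_f(p\|q)\le\theta_f(1)\le\delta$ for all $p,q$. The adversary can therefore send every row to the policy's worst state, and

$$g^\pi_{\rm rob}\equiv\min_s\sum_a\pi(a\mid s)r(s,a).$$

Maximizing the reward at each state maximizes this quantity. Also, $f(0)+f'(\infty)\le\delta$ forces both terms to be finite.

*Part (iv).* Take a $\delta$-closed set $I$ that misses a closable set $J$, and let $r(s,a)=\mathbf 1\{s\in J\}$. By Lemma 1(i), some $Q\in\mathcal U^P$ never leaves $I$, so $g^*_{\rm rob}=0$ on $I$. Since $f\in\mathcal F_{\rm ne}$, a policy that stays in $J$ under $P$ does so under every $Q\in\mathcal U^P$. Hence $g^*_{\rm rob}=1$ on $J$. ∎

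## E Polynomial constants without creation

**Proof of Proposition 1.** Run Algorithm 1 with $L=\lceil4B\rceil$ and $\rho=0$, changing only the announced policy. Choose a recurrent class $K$ of the empirical chain $(\widehat P^k)_{a_k}$ that this chain can reach from the block's first state. Announce $a_k$ on $K$ and the uniform policy elsewhere.

Steps 1 and 2 of Appendix C are unchanged. In a good block $K\subseteq R$, and we put

$$\beta_k:=\max_{s\in K}\min\{1,b_k(s,a_k(s))\}.$$

Let $Y\subseteq K$ be the set of maximizers. We verify (P1) and (P2) with $\kappa=1/2$. Step 4 then gives (4), and $L\le5B$ gives the stated bound.

By (6), a row with bonus below $1$ has the same empirical and true support. So, from a state $s\in K$ with $b_k(s,a_k(s))<1$, action $a_k(s)$ cannot leave $K$ under any $Q\in\mathcal U^P$.

Property (P1) is trivial if $\beta_k=1$. Otherwise $K$ is closable and cannot be left, so (P1) follows from Lemma 2(ii), (7), and (2).

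For (P2), the trajectory reaches $K$ in expected time at most $D_0\le B$. It then stays in $K$ and follows $a_k$ until it hits $Y$. We show below that some comparison policy agrees with $a_k$ on $K$ and has $K$ inside its recurrent class. The second stage therefore has mean length at most $D_{\rm cmp}\le B$, and Markov's inequality gives (P2).

To build that policy, we use the elimination argument of the source's Proposition 8. First extend $a_k|_K$ to $R$ along shortest paths to $K$. The set $K$ is strongly connected by observed edges, so the resulting nominal chain has a single recurrent class $J\supseteq K$. Keep the actions on $J$, and set $X=R\setminus J$.

While $X$ is nonempty, it misses the closable set $J$ and so is not $\delta$-closed. Pick $s\in X$ and $a$ with $P(X^c\mid s,a)>q_\star$, assign $a$ to $s$, and remove $s$ from $X$. By Lemma 1(i), under every $Q\in\mathcal U^P$ each removed state has an edge to $J$ or to a state removed earlier. Since no such $Q$ leaves $J$ under this policy, all its recurrent classes lie in $J$, as required. ∎
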